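# Optimal size of scalarization families for well-posed l-set optimization problems under variable order structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gap function of an l-set optimization problem depends on the whole image of the objective. We determine how much of this dependence can be removed. Let the objective take compact convex values in the unit ball of $\mathbb R^m$, $m\ge2$, and let the ordering cones contain a fixed pointed cone with nonempty interior. We seek a family of Lipschitz scalarizations such that, for every problem with a linear forcing function, some member has the same solutions and a forcing function $ct^p$, where $p\ge1$. The least metric entropy of such a family is of order $\eta^{-\beta}$. Under a constant order, $\beta=\frac{m+1}{2p}-1$ for $p<\frac{m+1}2$, and one function suffices for larger $p$. Under a variable order, $\beta=\frac{m-1}{2p}$ for minimization and $\beta=\frac{m-1}{p}$ for maximization. If nonconvex compact values are allowed and $m\ge3$, families of polynomial entropy still exist for minimization, but none gives a power-type forcing function for all maximization problems under a variable order.

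*Keywords:* Well-posedness, l-set optimization, gap function, forcing function, variable order structure, metric entropy

## 1 Introduction

In Kuroiwa's approach [2], the values of a set-valued objective are compared as sets. The well-posedness of such problems is usually studied through scalarization; see [3–5] for constant cones and [6] for scalarization under variable cones. Qu and Cheng [1] considered strong solutions of the l-set minimization problem (lP) and the l-set maximization problem (lQ) under a variable order. They proved that each problem is well-posed if and only if the minimization of its gap function is [1, Theorem 24]. They also characterized well-posedness by a forcing function for the gap function [1, Theorems 25 and 26].

These gap functions contain a supremum over the feasible set, so evaluating them is itself a global problem. One would prefer a function of the current value and the current cone alone, perhaps with some parameters tuned to the problem. We ask how far the three theorems can be improved in this direction, and what happens to the forcing function.

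For constant cones, related qualitative facts are known. Finitely many real indicators cannot in general decide the set relation [7], although the hypervolume and the integral R2 indicator are strictly monotone [7, 8]. Finite-dimensional vectorizations are studied in [9]. Power-type comparisons between integral and uniform distances of convex bodies are classical [10]. These works do not give lower bounds on the size of an arbitrary family of scalarizations in terms of its forcing functions. We know of no such bounds, for constant or variable cones.

Throughout, $m\ge2$, $n=m-1$, and $\mathbb B$ is the Euclidean unit ball of $\mathbb R^m$. We fix a closed convex pointed cone $D$ with nonempty interior and a unit vector $e\in-\mathrm{int}D$. Let $\mathcal C$ be the collection of proper closed convex cones containing $D$. Let $\mathcal K$ (resp., $\mathcal K_c$) be the collection of nonempty compact (resp., compact convex) subsets of $\mathbb B$, with the Hausdorff distance $H$. We write $A\le^l_KB$ for $B\subset A+K$.

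Let $(X,d)$ be a metric space, $f:X\to\mathcal K$ and $C:X\to\mathcal C$. The solution sets of (lP) and (lQ) are, respectively,
$$\mathcal F^l=\{x: f(x)\le^l_{C(x)}f(y),\ \forall y\in X\},\qquad \mathcal G^l=\{x: f(y)\le^l_{C(x)}f(x),\ \forall y\in X\}.$$
By a *problem* we mean one of these, with a nonempty solution set. With $e(x)\equiv e$, the assumptions (A)–(C) of [1] hold.

We measure a family of scalarizations by its metric entropy at accuracy $\eta$. For convex values, we show that the least entropy of a family of Lipschitz scalarizations that turns linear forcing functions into forcing functions $ct^p$, $p\ge1$, is of order $\eta^{-\beta}$, with $\beta$ as follows.

| Order structure | Problem | $\beta$ | Theorems |
|---|---|---|---|
| constant, $p<\frac{m+1}{2}$ | (lP), (lQ) | $\frac{m+1}{2p}-1$ | 7, 8 |
| variable | (lP) | $\frac{m-1}{2p}$ | 11, 13 |
| variable | (lQ) | $\frac{m-1}{p}$ | 11, 14 |

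Each lower bound is given by one well-posed problem on which every member of the family fails. For $p=1$ the table shows that the families of gap functions in [1] already have the least possible order of entropy. It also separates (lP) from (lQ), for which the results of [1] are parallel.

Section 2 contains the definitions and a volume estimate. Constant orders are treated in Section 3 and variable orders in Section 4. Section 5 shows that, for $m\ge3$, (lQ) with nonconvex values requires exponential entropy.

## 2 Preliminaries

For $A,B\in\mathcal K$ and $K\in\mathcal C$, the scalarization function of [3] is
$$\Gamma_K(A,B)=\min\{s\in\mathbb R:\ se+A\le^l_KB\}.$$
To treat both problems together, put $\Delta_K(A,B)=\Gamma_K(A,B)$ for (lP) and $\Delta_K(A,B)=\Gamma_K(B,A)$ for (lQ). Write $\mathcal S$ for the solution set. The gap functions of [1] are
$$g(x)=\sup_{y\in X}\Delta_{C(x)}(f(x),f(y)).$$
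Thus $g\ge0$ and $\mathcal S=g^{-1}(0)$. The problem is *well-posed* if every sequence along which $g\to0$ has a subsequence converging to a point of $\mathcal S$. By [1, Theorem 24], this agrees with the definition in [1].

Let $K^*$ be the dual cone of $K$, and set
$$\Lambda=\{\lambda\in D^*:\langle\lambda,e\rangle=-1\},\qquad \Lambda_K=\Lambda\cap K^*,\qquad h_A(\lambda)=\min_{a\in A}\langle\lambda,a\rangle .$$
Then $\Lambda$ is an $n$-dimensional compact convex set and $\Lambda_K\neq\emptyset$. We have $|\lambda|\ge1$ on $\Lambda$, and we put $\rho=\max_\Lambda|\lambda|$.

**Lemma 1.** *For $A,B\in\mathcal K$ and $K\in\mathcal C$,*
$$\Gamma_K(A,B)=\max_{b\in B}\min_{a\in A}\max_{\lambda\in\Lambda_K}\langle\lambda,a-b\rangle. \tag{1}$$
*Hence $|\Gamma_K|\le2\rho$, and $\Gamma_K$ is $\rho$-Lipschitz in each argument. If $A$ is convex, then*
$$\Gamma_K(A,B)=\max_{\Lambda_K}\,(h_A-h_B). \tag{2}$$

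**Proof:** We have $b\in se+a+K$ if and only if $\langle\lambda,a-b\rangle\le s$ for all $\lambda\in\Lambda_K$. This gives (1). If $A$ is convex, then $A+K$ is closed and convex. By separation, $B\subset se+A+K$ if and only if $h_B\ge h_A-s$ on $\Lambda_K$. □

A *scalarizer* is a real function $\Psi(A,K)$ on $\mathcal K_c\times\mathcal C$, or on $\mathcal K\times\mathcal C$ when nonconvex values are allowed. When $C\equiv D$, the second argument is dropped. A scalarizer is *Lipschitz* if it is Lipschitz in $A$, uniformly in $K$. It defines the scalar objective
$$\phi(x)=\Psi(f(x),C(x)).$$

**Definition 2.** Let $p\ge1$.

(i) A problem is *sharp* if $X$ and $\mathcal S$ are compact and $g(x)\ge d(x,\mathcal S)$ on $X$.

(ii) A scalarizer *has order $p$* for a problem if $\operatorname{argmin}\phi=\mathcal S$ and, for some $c>0$,
$$\phi(x)-\min\phi\ge c\,d(x,\mathcal S)^p,\qquad\forall x\in X.$$

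(iii) A family $\mathcal P$ of scalarizers is *$p$-faithful* for a class of problems if there are $c,L>0$ such that every problem of the class admits $\Psi\in\mathcal P$ with
$$c\,g^p\le\phi-\min\phi\le Lg. \tag{3}$$

A sharp problem is well-posed and has a linear forcing function. Under (3), $\phi$ and $g$ have the same minimizers and the same minimizing sequences. So [1, Theorem 24] holds with $\phi$ in place of $g$, and $\Psi$ has order $p$ whenever the problem is sharp. Our upper bounds give the strong property (iii), and our lower bounds exclude even the weak property (ii).

**Definition 3.** The *entropy* $E(\mathcal P,\eta)$ is the logarithm of the least number of sets of diameter at most $\eta$ that cover $\mathcal P$. Families of functions carry the uniform distance. For $\beta>0$, a family is *$\beta$-thin* if it is a countable union of families $\mathcal P_j$ with
$$\liminf_{\eta\to0}\eta^\beta E(\mathcal P_j,\eta)=0.$$

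Call $\mathcal P$ a *finite-parameter family* if it is a countable union of Hölder images of bounded subsets of Euclidean spaces. An example is the family of all $\Gamma_K(\cdot,B)$ with $B\subset\mathbb B$ a polytope. Each piece of such a family has entropy $O(\log(1/\eta))$, so the family is $\beta$-thin for every $\beta>0$.

**Lemma 4.** *As $\eta\to0$:*

*(i) (See [13].) $E(\mathcal K_c,\eta)=O(\eta^{-n/2})$.*

*(ii) (See [11].) The $1$-Lipschitz functions $\Lambda\to[-\rho,\rho]$ have entropy $O(\eta^{-n})$.*

*(iii) $E(\mathcal K,\eta)=O(\eta^{-m})$.*

For (iii), approximate compact sets by subsets of an $(\eta/2)$-net of $\mathbb B$.

The next estimate is the key to Theorem 8. The configuration it excludes, with one large coordinate difference and all others small, also underlies the lower bounds for estimating $\ell_\infty$ distances in [14].

**Lemma 5.** *Let $0<\delta\le1$ and let $Z\subset[0,1]^N$ be compact. Suppose that for all $i$ and all $u,u'\in Z$,*
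$$|u_j-u'_j|\le\delta\ \ (\forall j\ne i)\quad\Longrightarrow\quad|u_i-u'_i|\le\tfrac12 .$$
*Then $\operatorname{vol}Z\le\exp(-\delta N/3)$.*

**Proof:** Put $Z_i=Z+([0,\delta]^i\times\{0\}^{N-i})$. By hypothesis, a line parallel to the $i$-th axis meets $Z_{i-1}$ in a compact set $T$ of diameter at most $\frac12$. If $T\ne\emptyset$, its length satisfies
$$|T+[0,\delta]|\ge|T|+\delta\ge(1+2\delta)|T|.$$
Fubini's theorem gives $\operatorname{vol}Z_i\ge(1+2\delta)\operatorname{vol}Z_{i-1}$. Since $Z_N\subset[0,1+\delta]^N$,
$$\operatorname{vol}Z\le\Big(1-\frac{\delta}{1+2\delta}\Big)^N\le\exp(-\delta N/3).\qquad\square$$

In the constructions below, $c_k$ denotes a positive number that may depend on $k$ and may change from line to line. It never depends on the scale $t_k$.

## 3 Scalarizations of (lP) and (lQ) under a constant order

In this section $C\equiv D$, the values of $f$ are convex, and $p_0=(m+1)/2=1+n/2$.

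Let $Q$ be a closed cube in $e^\perp$ with centre $0$ and side $\ell=4\rho$. For $A\in\mathcal K_c$ define
$$u_A(z)=\max_{\lambda\in\Lambda}\Big\{h_A(\lambda)-\langle\lambda,z\rangle-\tfrac12|\lambda|^2\Big\},\qquad z\in e^\perp .$$
This is a Moreau-type regularization, and it plays the role of the outer parallel bodies in [12, 13]. Clearly $|u_A-u_B|\le\rho H(A,B)$.

**Lemma 6.** *Let $A,B\in\mathcal K_c$ and $t=\Gamma_D(A,B)$. There is $z_0\in Q$ such that*
$$t-\tfrac12|z-z_0|^2\le u_A(z)-u_B(z)\le t,\qquad\forall z\in e^\perp .$$

**Proof:** The right inequality follows from (2). Let $h_A-h_B$ attain its maximum over $\Lambda$ at $\lambda_0$, and choose $b\in B$ with $\langle\lambda_0,b\rangle=h_B(\lambda_0)$. Let $z_0$ be the orthogonal projection of $b-\lambda_0$ onto $e^\perp$. Then $|z_0|\le2\rho$, so $z_0\in Q$.

Every $\lambda\in\Lambda$ has the form $\lambda_0+\mu$ with $\mu\in e^\perp$, and $h_B(\lambda)\le h_B(\lambda_0)+\langle\mu,b\rangle$. Hence
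$$u_B(z)\le h_B(\lambda_0)-\langle\lambda_0,z\rangle-\tfrac12|\lambda_0|^2+\max_{\mu\in e^\perp}\Big\{\langle\mu,z_0-z\rangle-\tfrac12|\mu|^2\Big\}.$$
The last maximum equals $\frac12|z-z_0|^2$. Taking $\lambda=\lambda_0$ in the definition of $u_A(z)$ gives the left inequality. □

**Theorem 7.** *Consider either (lP) or (lQ), with $C\equiv D$ and convex values.*

*(i) For $p\ge p_0$, a single Lipschitz scalarizer is $p$-faithful.*

*(ii) For $1\le p<p_0$ and $\beta=p_0/p-1$, there is a $p$-faithful family of $\rho$-Lipschitz scalarizers with entropy $O(\eta^{-\beta})$.*

**Proof:** Put $\sigma=1$ for (lP) and $\sigma=-1$ for (lQ). Fix $\bar x\in\mathcal S$ and $M=f(\bar x)$. For $x\in X$ let
$$w=\sigma(u_{f(x)}-u_M),\qquad t=g(x),\qquad\tau=t/\ell<1 .$$
Since $\bar x$ is a solution, (2) gives $\sigma(h_{f(y)}-h_M)\ge0$ on $\Lambda$ for every $y$. Thus $t=\Delta_D(f(x),M)$ and $0\le w\le t$.

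Divide $Q$ into $2^{nj}$ dyadic cubes of level $j$, and let $w_j$ be the largest mean value of $w$ over these cubes. Since $w\ge0$, we have $w_j\le2^nw_{j-1}$.

Suppose that $t>0$ and $2^{-j}\ge\sqrt\tau$. A cube of level $j$ containing the point $z_0$ of Lemma 6 includes a cube of side $\sqrt{\tau/n}$ containing $z_0$. On the latter, $w\ge t-\tau/2\ge\tau$. Therefore
$$w_j\ge c_1\tau^{p_0}2^{nj},\qquad c_1=n^{-n/2}\ell^{-n}\le1. \tag{4}$$

(i) Let $\Psi_0(A)$ be the mean of $\sigma u_A$ over $Q$. Then $\phi(x)-\phi(\bar x)=w_0$, which lies between $c_1\tau^{p_0}$ and $t$. This gives (3).

(ii) We record the means of $u_M$ only modulo a period, an idea familiar from coding with side information [15]. Put $\eta_j=2^{-nj/\beta}$ and
$$\Psi_M(A)=\sup_{j\ge0}\ \max_{R\text{ of level }j}\ \operatorname{dist}\Big(\frac1{|R|}\int_R(u_A-u_M),\ 2\ell\eta_j\mathbb Z\Big).$$
This function is $\rho$-Lipschitz, and $0\le\Psi_M(f(x))\le t$.

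Let $t>0$, and let $J$ be the largest index with $\eta_J\ge\tau^p$. Since $p\beta=p_0-p\le n/2$,
$$2^{-n}\tau^{-p\beta}<2^{nJ}\le\tau^{-p\beta}\le\tau^{-n/2}.$$
So (4) applies at level $J$ and gives
$$w_J\ge c_12^{-n}\tau^p\ge c_2\eta_J,\qquad c_2=c_12^{-n-n/\beta}.$$
Take the least $j$ with $w_j\ge c_2\eta_j$; then $j\le J$. If $j=0$, then $w_j\le t\le\ell\eta_0$. If $j\ge1$, then
$$w_j\le2^nw_{j-1}<2^nc_2\eta_{j-1}=c_1\eta_j\le\ell\eta_j.$$
In both cases the distance from $\pm w_j$ to $2\ell\eta_j\mathbb Z$ equals $w_j$. Hence $\Psi_M(f(x))\ge c_2\eta_j\ge c_2\tau^p$, and (3) holds.

It remains to bound the entropy of $\{\Psi_M:M\in\mathcal K_c\}$. Given $0<\eta<1$, let $I$ be the least index with $\ell\eta_I\le\eta$. The terms of level $j\ge I$ take values in $[0,\eta]$. For $j<I$, cut the circle $\mathbb R/2\ell\eta_j\mathbb Z$ into at most $3\cdot2^{n(I-j)/\beta}$ arcs of length at most $\eta$. If the means of $u_M$ and $u_{M'}$ fall in the same arc for every cube of level less than $I$, then $|\Psi_M-\Psi_{M'}|\le\eta$. So the entropy is at most
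$$\sum_{j<I}2^{nj}\log\big(3\cdot2^{n(I-j)/\beta}\big)=O(2^{nI})=O(\eta^{-\beta}).\qquad\square$$

**Theorem 8.** *Let $1\le p<p_0$ and $\beta=p_0/p-1$. Let $\mathcal P$ be a $\beta$-thin family of Lipschitz scalarizers. For each of (lP) and (lQ) there is a sharp problem, with $C\equiv D$, convex values and a unique solution, for which no member of $\mathcal P$ has order $p$. It can be taken in either of the following forms:*

*(i) $X$ is a compact convex subset of a Banach space, $f$ is Lipschitz and affine for Minkowski combinations, and $g(x)=\|x\|$;*

*(ii) $X$ is a compact interval and $f$ is continuous.*

**Proof:** *Step 1: the sets.* We perturb a ball by disjoint bumps, as in the entropy estimates of [12, 13]. Fix a smooth $\chi:e^\perp\to[0,1]$ with $\chi(0)=1$ and compact support in the open unit ball. Fix pairwise disjoint $n$-dimensional balls $V_1,V_2,\dots$ in $\Lambda$.

Let $t_k=\kappa r_k^2$, where $r_k\le1$ is small and $\kappa$ is chosen below. The ball $V_k$ contains $N_k\ge c_kt_k^{-n/2}$ disjoint open balls of radius $r_k$, with centres $\lambda_{k,i}$. Define
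$$b_{k,i}(\lambda)=t_k\,\chi\big((\lambda-\lambda_{k,i})/r_k\big),\qquad\lambda\in\Lambda .$$
Extend $b_{k,i}$ to $D^*$ by positive homogeneity, and by zero elsewhere. On the unit sphere its Hessian is bounded by $\kappa$ times a constant depending only on $\chi$ and $\Lambda$. Fix $\kappa\le\frac14$ so that this bound is at most $\frac14$. The scales will satisfy $t_{k+1}\le t_k/4$.

Let $w=\sum a_{k,i}b_{k,i}$ with $|a_{k,i}|\le2$. Then $w(\lambda)-|\lambda|/2$ is concave. For a finite sum, its Hessian at a unit vector vanishes radially and is at most $-\frac12+2\cdot\frac14=0$ tangentially. The general case follows by locally uniform convergence. The function is also positively homogeneous and at least $-|\lambda|$. Hence it equals $h_{A(w)}$ for a set $A(w)\in\mathcal K_c$. With $\|\cdot\|$ the uniform norm on $\Lambda$,
$$H(A(w),A(w'))\le\|w-w'\|,\qquad\Gamma_D(A(w),A(w'))=\max_\Lambda(w-w'). \tag{5}$$

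*Step 2: the problems.* Let
$$X=\Big\{\sum a_{k,i}b_{k,i}:\ 0\le a_{k,i}\le1\Big\}.$$
This is a compact convex set of continuous functions on $\Lambda$. With $\sigma=1$ for (lP) and $\sigma=-1$ for (lQ), define for $\omega\in X$
$$f_\omega(x)=A(\omega+\sigma x),\qquad x\in X .$$
This mapping is affine and Lipschitz. By (5), $g(x)=\sup_y\max_\Lambda(x-y)=\|x\|$, so the problem is sharp and $\mathcal S=\{0\}$. We choose $\omega$ at random, with independent coefficients uniform in $[0,1]$.

*Step 3: the scales.* Write $\mathcal P=\bigcup\mathcal P_j$ as in Definition 3. Let $j(k)$ take every value infinitely often, and let $\mathcal Q_k$ consist of the $k$-Lipschitz members of $\mathcal P_{j(k)}$. Each member of $\mathcal P$ lies in infinitely many $\mathcal Q_k$. Put
$$\eta_k=\frac{t_k^p}{5k},\qquad\delta_k=\frac{\eta_k}{kt_k}\le1 .$$
Then $\delta_kN_k\ge c_kt_k^{p-p_0}\ge c_k\eta_k^{-\beta}$, whereas $\log(1+1/\delta_k)=O(\log(1/\eta_k))$ for fixed $k$. By thinness, the $t_k$ can be chosen successively, each as small as required, so that
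$$E(\mathcal Q_k,\eta_k)+\log(1+1/\delta_k)-\delta_kN_k/3\le-k\log2. \tag{6}$$

*Step 4: the probability estimate.* Call $a\,b_{k,i}$, with $\frac12\le a\le1$ and $1\le i\le N_k$, the *test points* of scale $k$. Suppose that some $\Psi\in\mathcal Q_k$ satisfies
$$\Psi(f_\omega(x))-\Psi(f_\omega(0))\ge5\eta_k\quad\text{at every test point $x$ of scale $k$}. \tag{7}$$
Pick a representative in $\mathcal Q_k$ from each set of an optimal $\eta_k$-cover of $\mathcal Q_k$. One of the representatives satisfies (7) with $3\eta_k$ in place of $5\eta_k$.

Fix a representative $\Psi'$ and all coefficients of $\omega$ outside scale $k$. Regard $\Psi'(A(\omega))$ as a function $\psi(u)$ of the coefficients $u$ of scale $k$. It is defined on $[-1,2]^{N_k}$ and is $kt_k$-Lipschitz for the maximum norm. Its range on $[0,1]^{N_k}$ is covered by at most $1+1/\delta_k$ closed intervals of length $\eta_k$.

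Fix one such interval. Let $Z$ be the compact set of $u\in[0,1]^{N_k}$ for which $\psi(u)$ lies in this interval and
$$\psi(u+\sigma a\mathbf 1_i)\ge\psi(u)+3\eta_k,\qquad\forall i,\ \forall a\in[\tfrac12,1],$$
where $\mathbf 1_i$ is the $i$-th coordinate vector.

Suppose that $u,u'\in Z$ differ by more than $\frac12$ in coordinate $i$ and by at most $\delta_k$ in all others. Exchanging them if necessary, we have $u'_i=u_i+\sigma a$ with $a\in[\frac12,1]$. Then
$$\psi(u')\ge\psi(u+\sigma a\mathbf 1_i)-kt_k\delta_k\ge\psi(u)+2\eta_k,$$
which is impossible. Lemma 5 therefore gives $\operatorname{vol}Z\le\exp(-\delta_kN_k/3)$.

Now sum over the intervals, apply Fubini's theorem, and sum over the representatives. By (6), the set of $\omega$ for which some $\Psi\in\mathcal Q_k$ satisfies (7) lies in a closed set of probability at most $2^{-k}$. By the Borel–Cantelli lemma, almost every $\omega$ belongs to only finitely many of these sets.

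Fix such an $\omega$. For every $\Psi\in\mathcal P$ there are infinitely many $k$ having a test point $x$ of scale $k$ with
$$\phi(x)-\phi(0)<t_k^p/k. \tag{8}$$
Since $\|x\|\ge t_k/2$, the scalarizer $\Psi$ does not have order $p$. This proves (i).

*Step 5: an interval.* Define a continuous path $\pi:[0,t_1/2]\to X$ with $\pi(0)=0$ as follows. On $[t_k/4,t_k/2]$ it starts and ends at $b_{k,1}$ and visits all test points of scale $k$. It moves only along the segments $[b_{k,i}/2,b_{k,i}]$ and $[b_{k,i},b_{k,i+1}]$, on which the norm is at least $t_k/2$. On $[t_{k+1}/2,t_k/4]$ it is affine.

Since the bumps have disjoint supports, $\|\pi(s)\|\ge s$ for all $s$. The problem with objective $f_\omega\circ\pi$ has gap function $\|\pi(s)\|$, so it is sharp with solution set $\{0\}$. The points in (8) are visited at parameters $s\ge t_k/4$, which proves (ii). □

**Remark 9.** (i) The objective in Theorem 8 (i) is both convex-like and concave-like in the sense of [1]. We do not assert the lower bound for problems that are convex and also have a finite-dimensional domain.

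(ii) The Lipschitz assumption cannot be omitted. With $\Psi_0$ from the proof of Theorem 7 (i), consider the one-parameter family $(\Psi_0-s)_+^{1/p_0}$. Its member with $s=\Psi_0(f(\bar x))$ has order $1$ for a sharp problem with solution $\bar x$.

## 4 Scalarizations of (lP) and (lQ) under a variable order

Under a variable order, the gap function compares $h_{f(x)}$ with an envelope of the concave functions $h_{f(y)}$. For (lP) this is their infimum, which is concave. For (lQ) it is their supremum, which in general is only Lipschitz. This accounts for the two different exponents.

**Lemma 10.** *Let $\mathcal P_1$ be a family of $\rho$-Lipschitz scalarizers with values in $[0,2\rho]$ and entropy $O(\eta^{-\alpha})$, where $\alpha>0$. For each $p\ge1$ there is a family $\mathcal P$ of $\rho$-Lipschitz scalarizers with entropy $O(\eta^{-\alpha/p})$ such that every $\Phi\in\mathcal P_1$ admits $\Psi\in\mathcal P$ with*
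$$(\Phi/6\rho)^p\le\Psi\le\Phi.$$

**Proof:** For each $j\ge0$ fix a $2^{-j}$-net in $\mathcal P_1$ whose cardinality has logarithm $O(2^{j\alpha})$. Given $\Phi$, choose $\Phi_j$ in the $j$-th net with $|\Phi-\Phi_j|\le2^{-j}$, and put
$$\Psi=\sup_{j\ge0}\ \min\big\{2^{-jp},\ (\Phi_j-2^{-j})_+\big\}.$$
Then $\Psi$ is $\rho$-Lipschitz and $0\le\Psi\le\Phi$. At a point where $\Phi>0$, take the least $j$ with $\Phi\ge3\cdot2^{-j}$. There $\Psi\ge2^{-jp}$ and $2^{-j}\ge\Phi/6\rho$.

Two such functions with the same $\Phi_0,\dots,\Phi_{J-1}$ differ by at most $2^{-Jp}$. Hence $E(\mathcal P,2^{-Jp})=O(2^{J\alpha})$. □

**Theorem 11.** *Let $p\ge1$ and allow arbitrary mappings $C:X\to\mathcal C$. There are $p$-faithful families of $\rho$-Lipschitz scalarizers with entropy*

*(i) $O(\eta^{-(m-1)/(2p)})$ for (lP) with convex values;*

*(ii) $O(\eta^{-(m-1)/p})$ for (lQ) with convex values;*

*(iii) $O(\eta^{-m/p})$ for (lP) with values in $\mathcal K$.*

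**Proof:** By Lemma 10, it suffices to write $g(x)=\Phi(f(x),C(x))$ with $\Phi$ in a family of entropy $O(\eta^{-\alpha})$, where $\alpha=n/2$, $n$ and $m$, respectively.

For (i) and (iii), take $\Phi(A,K)=\Gamma_K(A,M)_+$. In (i), $M$ is the closed convex hull of $\bigcup_yf(y)$, and the identity for $g$ follows from (2). In (iii), $M$ is the closure of this union, and the identity follows from (1). For (ii), take
$$\Phi(A,K)=\Big(\max_{\Lambda_K}(v-h_A)\Big)_+,\qquad v=\sup_yh_{f(y)} .$$
The function $v$ is $1$-Lipschitz and bounded by $\rho$ on $\Lambda$. In each case $\Phi$ depends on $M$ or $v$ in a Lipschitz way, so Lemma 4 applies. □

The remaining lower bounds share one construction, which needs no regularity of the scalarizers. We call $C$ *continuous* if $x\mapsto C(x)\cap\mathbb B$ is continuous for $H$, and convergence of cones is understood in the same sense.

**Lemma 12.** *Consider either (lP) or (lQ). Let $A,B_0\in\mathcal K$, $K_0\in\mathcal C$ and $c_0>0$. Let $0<t_1<c_0/2$ and $0<t_{k+1}\le t_k/4$. For $i$ in a finite set $I_k$, let $B_{k,i}\in\mathcal K$ and $K_{k,i}\in\mathcal C$ satisfy:*

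*(d1) $\Delta_{K_{k,i}}(A,B_{k,i})\ge t_k$;*

*(d2) $\Delta_K(A,B_{k,i})\le0$ for $K=K_0$ and for $K=K_{k',i'}$ with $(k',i')\ne(k,i)$;*

*(d3) $\Delta_D(B_{k,i},A)\ge c_0$;*

*(d4) $B_{k,i}\to B_0$ and $K_{k,i}\to K_0$ as $k\to\infty$, uniformly in $i$.*

*Let $\mathcal Q_k$ be families of scalarizers and $\eta_k>0$, with*
$$E(\mathcal Q_k,\eta_k)<|I_k|\log2 . \tag{9}$$
*Then there is a sharp problem on a countable compact set $X\subset\mathbb R$, with continuous $f$ and $C$ and with values among $A$, $B_0$ and the $B_{k,i}$, that has the following property. If $\Psi\in\mathcal Q_k$ and $\operatorname{argmin}\phi=\mathcal S$, then some $x\in X$ satisfies*
$$t_k/2\le d(x,\mathcal S)\le t_k,\qquad\phi(x)-\min\phi\le2\eta_k . \tag{10}$$

**Proof:** Say that $\Psi$ *detects* $U\subset I_k$ if $\Psi(A,K_{k,i})-\Psi(A,K_0)$ vanishes for $i\notin U$ and exceeds $2\eta_k$ for $i\in U$. Scalarizers detecting different subsets are more than $\eta_k$ apart. By (9), some $U_k\subset I_k$ is detected by no member of $\mathcal Q_k$.

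Let $X$ consist of the following distinct points, with the indicated pairs $(f,C)$:

- the point $0$, with $(A,K_0)$;
- for each $k$ and $i\in I_k$, a point $x_{k,i}$ with $(A,K_{k,i})$, where $t_k/2\le|x_{k,i}|\le t_k$ and $x_{k,i}>0$ exactly when $i\in U_k$;
- for each $k$ and $i\in U_k$, a point $y_{k,i}\in[c_0-t_k,c_0)$, with $(B_{k,i},D)$;
- the point $c_0$, with $(B_0,D)$.

Then $X$ is compact, and $f$ and $C$ are continuous by (d4). By Lemma 1, conditions (d2) and (d3) pass to the limit $B_0$. Therefore $g(x)=0$ for $x\le0$. For $x>0$, (d1) and (d3) give $g(x)\ge x$. So $\mathcal S=X\cap(-\infty,0]$ and the problem is sharp.

Let $\Psi\in\mathcal Q_k$ and $\operatorname{argmin}\phi=\mathcal S$. Then $\phi(x_{k,i})=\phi(0)=\min\phi$ for $i\notin U_k$. Since $\Psi$ does not detect $U_k$, some $x_{k,i}$ with $i\in U_k$ satisfies (10). □

**Theorem 13.** *Let $p\ge1$ and let $\mathcal P$ be an $\frac{m-1}{2p}$-thin family of scalarizers. There is a sharp problem (lP), with convex values and continuous $f$ and $C$, for which no member of $\mathcal P$ has order $p$.*

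**Proof:** The unit vectors of $D^*$ contain a spherical cap of angular radius less than $\pi/4$. In it choose distinct points $\nu_0,\nu_*$ and pairwise disjoint closed caps $V_k$ that avoid both points and shrink to $\nu_0$. Write $\theta(\mu,\nu)$ for the angle between unit vectors, and let $s_0>0$ be the infimum of $\sin\theta(\nu_*,\nu)$ over $\nu\in\bigcup V_k$.

For a unit vector $\mu\in D^*$, put $K_\mu=\{y:\langle\mu,y\rangle\ge0\}$. By (2), convex sets satisfy
$$\Gamma_D(A,B)\ge\Gamma_{K_\mu}(A,B)=\frac{h_A(\mu)-h_B(\mu)}{\langle\mu,-e\rangle},\qquad0<\langle\mu,-e\rangle\le1 . \tag{11}$$

Let $A=\frac12\mathbb B$ and $K_0=K_{\nu_0}$. For small $t_k$, choose $I_k\subset V_k$ with $|I_k|\ge c_kt_k^{-n/2}$ and with $\sin\theta\ge2\sqrt{t_k}$ between distinct members. Take $t_k$ so small that this inequality also holds between $V_k$ and $\nu_0$, and between $V_k$ and every other $V_{k'}$. For $\nu\in I_k$ put
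$$K_{k,\nu}=K_\nu,\qquad B_{k,\nu}=\{-(\tfrac12+t_k)\nu\}.$$
With $\theta=\theta(\mu,\nu)$,
$$h_A(\mu)-h_{B_{k,\nu}}(\mu)=t_k\cos\theta-\tfrac12(1-\cos\theta)\le t_k-\tfrac14\sin^2\theta,$$
and the left side equals $t_k$ for $\mu=\nu$. Together with (11), this gives (d1) and (d2). Taking $\mu=\nu_*$ gives (d3) with $c_0=s_0^2/8$, provided $t_k\le c_0$. Condition (d4) holds with $B_0=\{-\nu_0/2\}$.

Write $\mathcal P=\bigcup\mathcal P_j$ as in Definition 3, and let $\mathcal Q_k$ run through the $\mathcal P_j$, repeating each infinitely often. Put $\eta_k=t_k^p/k$. Then $|I_k|\ge c_k\eta_k^{-n/(2p)}$, so by thinness the $t_k$ can be chosen successively to satisfy (9) and all the smallness conditions.

Apply Lemma 12. If $\Psi\in\mathcal P$ and $\operatorname{argmin}\phi=\mathcal S$, then for infinitely many $k$ there is $x\notin\mathcal S$ with
$$\phi(x)-\min\phi\le2^{p+1}d(x,\mathcal S)^p/k.$$
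Hence $\Psi$ does not have order $p$. □

**Theorem 14.** *Let $p\ge1$ and let $\mathcal P$ be an $\frac{m-1}{p}$-thin family of scalarizers. There is a sharp problem (lQ), with convex values and continuous $f$ and $C$, for which no member of $\mathcal P$ has order $p$.*

**Proof:** Keep $A$, $K_0$, $V_k$, $\nu_0$, $\nu_*$ and $s_0$ from the preceding proof. Now require only $\sin\theta\ge4t_k$ between distinct members of $I_k\subset V_k$, which allows $|I_k|\ge c_kt_k^{-n}$. Take $t_k$ so small that the same inequality separates $V_k$ from $\nu_0$, $\nu_*$ and the other caps. Put
$$K_{k,\nu}=K_\nu,\qquad B_{k,\nu}=\{y\in\mathbb B:\langle\nu,y\rangle\ge t_k-\tfrac12\}.$$
Then $h_{B_{k,\nu}}(\nu)-h_A(\nu)=t_k$, which gives (d1).

Let $\theta=\theta(\mu,\nu)$ satisfy $\sin\theta\ge4t_k$. Write $\nu=(\cos\theta)\mu+(\sin\theta)\zeta$ with a unit vector $\zeta\perp\mu$. The point
$$y=-\big(\tfrac12+\tfrac14\sin\theta\big)\mu+\tfrac12\zeta$$
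satisfies $|y|<1$ and $\langle\nu,y\rangle\ge\frac14\sin\theta-\frac12\ge t_k-\frac12$. Thus $y\in B_{k,\nu}$, and
$$h_{B_{k,\nu}}(\mu)-h_A(\mu)\le-\tfrac14\sin\theta .$$
By (11), this gives (d2), and it gives (d3) with $c_0=s_0/4$. Condition (d4) holds with $B_0=\{y\in\mathbb B:\langle\nu_0,y\rangle\ge-\frac12\}$.

For $\eta_k=t_k^p/k$ we now have $|I_k|\ge c_k\eta_k^{-n/p}$. The proof ends as that of Theorem 13. □

The cone mappings in Theorems 13 and 14 are continuous in the sense defined above, but not upper semi-continuous in the sense of Berge. The latter property is not assumed in [1, Theorems 24–26].

Since finite-parameter families are $\beta$-thin for every $\beta>0$, Theorems 7, 8, 13 and 14 have the following consequence.

**Corollary 15.** *Consider (lP) or (lQ) with convex values. Under the constant order $D$, a $p$-faithful finite-parameter family of Lipschitz scalarizers exists if and only if $p\ge(m+1)/2$. Under a variable order, no finite-parameter family is $p$-faithful for any $p\ge1$.*

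## 5 The problem (lQ) without convex values

By Theorem 11 (iii), polynomial entropy suffices for (lP) even with nonconvex values. For (lQ) the entropy must be exponential when $m\ge3$. This is so even under the semi-continuity assumptions of [1, Section 3].

**Theorem 16.** *Let $m\ge3$, and let $\mathcal P=\bigcup_j\mathcal P_j$ be a countable union of families of scalarizers on $\mathcal K\times\mathcal C$.*

*(i) Let $p\ge1$, and suppose that for every $j$,*
$$\liminf_{\eta\to0}\ \eta^{\frac{m-2}{2p}}\log\big(1+E(\mathcal P_j,\eta)\big)=0.$$
*Then there is a sharp problem (lQ) for which no member of $\mathcal P$ has order $p$.*

*(ii) Suppose that $E(\mathcal P_j,\eta)=O(\eta^{-\alpha_j})$ with $\alpha_j<\infty$ for every $j$. Then there is a sharp problem (lQ) for which no member of $\mathcal P$ has any finite order.*

*In both cases $f$ can be taken continuous with finite sets as values, and $C$ continuous and upper semi-continuous with pointed values.*

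**Proof:** Fix a unit vector $q\in\mathrm{int}D^*$, and let $P$ be the orthogonal projection onto $q^\perp$. Choose $a>1$ such that $|Py|\le(a-1)\langle q,y\rangle$ on $D$. Put
$$A=\{0\},\qquad K_0=\{y:|Py|\le a\langle q,y\rangle\},\qquad v_\zeta=\frac{q+a\zeta}{a+1}\in K_0\cap\mathbb B,$$
where $\zeta$ ranges over the unit sphere of $q^\perp$. This sphere has dimension $m-2\ge1$. In it choose pairwise disjoint closed caps $V_k$ shrinking to a point $\zeta_0$ outside them.

Let $s_k=(a+1)^2t_k\le1$. For small $t_k$, the cap $V_k$ contains a set $Z_k$ of $N_k\ge c_kt_k^{-(m-2)/2}$ points with mutual distances at least $\sqrt{2s_k/a}$. We take $t_k$ so small that $N_k\ge2$ and that every other cap is at least this far from $V_k$.

Let $I_k$ consist of the subsets of $Z_k$ with $\lfloor N_k/2\rfloor$ elements, so that
$$|I_k|\ge2^{\lfloor N_k/2\rfloor}. \tag{12}$$
For $W\in I_k$ define
$$B_{k,W}=\{-v_\zeta:\zeta\in W\},\qquad K_{k,W}=\{y\in K_0:\ \langle\zeta,y\rangle\le(a-s_k)\langle q,y\rangle,\ \forall\zeta\in W\}.$$
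Each $K_{k,W}$ is pointed and contains $\{y:|Py|\le(a-s_k)\langle q,y\rangle\}\supset D$. Hence (d4) holds with $B_0=\{-v_{\zeta_0}\}$. For every $K\in\mathcal C$,
$$\Delta_K(A,B_{k,W})=\min\{s:\ v_\zeta-se\in K\text{ for some }\zeta\in W\}. \tag{13}$$

To verify (d1), let $\zeta\in W$. The functional $y\mapsto\langle\zeta,y\rangle-(a-s_k)\langle q,y\rangle$ has norm at most $a+1$. It is nonpositive on $K_{k,W}$ and equals $s_k/(a+1)$ at $v_\zeta$. So $v_\zeta$ is at distance at least $t_k$ from $K_{k,W}$. If $v_\zeta-se\in K_{k,W}$, then $s>0$ because $-e\in K_{k,W}$, and therefore $s\ge t_k$.

To verify (d2), note that $v_\zeta$ satisfies the constraint of scale $k'$ indexed by $\zeta'$ exactly when $|\zeta-\zeta'|^2\ge2s_{k'}/a$. If $k'\ne k$, every $v_\zeta$ with $\zeta\in W$ therefore lies in $K_{k',W'}$. If $k'=k$ and $W'\ne W$, there is $\zeta\in W\setminus W'$, since the two sets have equal size, and then $v_\zeta\in K_{k,W'}$. All $v_\zeta$ lie in $K_0$. Thus (13) gives (d2).

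To verify (d3), suppose that $-v_\zeta-se\in D$. Pairing with $q$ gives $s\langle q,-e\rangle\ge1/(a+1)$. So (d3) holds with $c_0=1/(a+1)$.

Let $\mathcal Q_k$ run through the $\mathcal P_j$, repeating each infinitely often. In case (i) put $\eta_k=t_k^p/k$, and in case (ii) put $\eta_k=t_k^k$. By (12) and the hypothesis, the $t_k$ can be chosen successively so that (9) and the smallness conditions hold. Apply Lemma 12.

Case (i) ends as in Theorem 13. In case (ii), let $\Psi\in\mathcal P$ with $\operatorname{argmin}\phi=\mathcal S$. For infinitely many $k$, (10) gives a point $x$ with
$$0<d(x,\mathcal S)\le t_k,\qquad\phi(x)-\min\phi\le2\big(2d(x,\mathcal S)\big)^k.$$
This excludes every finite order.

Finally, only $0$ and $c_0$ can be non-isolated points of $X$. We have $C(x)\subset K_0=C(0)$ for all $x$, and $C\equiv D$ near $c_0$. Hence $C$ is upper semi-continuous. □

For nonconvex values we do not claim that Theorem 11 (iii) or Theorem 16 (i) has the optimal exponent. The optimal entropy for (lQ) with nonconvex values and $m=2$ is also not determined here.
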